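# Exact Criteria for Regularity and Well-posedness in Convex Best C¹-spline Interpolation of Degree Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convex $C^1$-spline interpolant whose second derivative has least $L_2$-norm can be computed from an unconstrained dual program. For cubic splines, Qi and Yang gave sufficient conditions for the generalized Hessian of the dual objective to be positive definite (regularity) and for the objective to be coercive. We give necessary and sufficient conditions for both properties, for splines whose pieces have arbitrary degrees of at least three. For strictly convex data a dichotomy follows. If all degrees are at least four, the dual program is regular at every solution. It is then well-posed as soon as it is solvable, solvability is decided by an explicit recursion, and Newton's method converges locally quadratically. With cubic pieces, regularity and uniqueness can fail for a coercive objective, but only for data on finitely many explicit hyperplanes, and we describe the solution set exactly.

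**Key Words.** Convex best interpolation, splines, nonnegative polynomials, Newton method, regularity, well-posedness.

**AMS Subject Classification.** 41A29, 65D15, 49J52, 90C25

## 1 Introduction

Consider data $(x_i,y_i)$, $i=0,\dots,n$, with $n\ge2$ and $x_0<\dots<x_n$, and put
$$h_i=x_i-x_{i-1},\qquad \tau_i=\frac{y_i-y_{i-1}}{h_i},\qquad d_j=12(\tau_{j+1}-\tau_j),\quad j=1,\dots,n-1 .$$
We assume $d\ge0$, and call the data *strictly convex* if $d>0$ componentwise. Fix integers $k_1,\dots,k_n\ge3$. Let $\mathcal S$ be the space of $C^1$ functions on $[x_0,x_n]$ that are polynomials of degree at most $k_i$ on $[x_{i-1},x_i]$. The convex best interpolant solves
$$\min\ \|s''\|_2\quad\text{subject to}\quad s\in\mathcal S,\quad s\text{ convex},\quad s(x_i)=y_i\ \ (i=0,\dots,n).\tag{1}$$

Burmeister, Hess and Schmidt [2] solved the cubic case through a dual program. The same dualization applies in any degree. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(0,1)$, let $\mathcal P_r$ denote the polynomials in $t$ of degree at most $r$, and let $\Pi_k$ be the metric projection onto the cone
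$$K_k=\{v\in\mathcal P_{k-2}: v\ge0\text{ on }[0,1]\}.$$
In terms of $w_i(t)=s''(x_{i-1}+th_i)$, problem (1) is to minimize $\sum h_i\|w_i\|^2$ over $w_i\in K_{k_i}$ subject to
$$h_j\langle w_j,t\rangle+h_{j+1}\langle w_{j+1},1-t\rangle=d_j/12,\qquad j=1,\dots,n-1.\tag{2}$$
Attach multipliers $p_j$ to (2), with the standing convention $p_0=p_n=0$, and write $\ell_{a,b}(t)=-at-b(1-t)$. The Lagrangian is minimized by $w_i(p):=\frac12\Pi_{k_i}\ell_{p_i,p_{i-1}}$, and the dual program is
$$\min_{p\in\mathbb R^{n-1}}L(p):=\frac1{12}\Big(\sum_{i=1}^nh_i\,q_{k_i}(p_i,p_{i-1})+d^Tp\Big),\qquad q_k(a,b):=3\|\Pi_k\ell_{a,b}\|^2.\tag{3}$$
Each $q_k$ is convex, positively homogeneous of degree two, and has a Lipschitz gradient. With $F=12\nabla L-d$, the optimality condition reads
$$F(p)=-d,\qquad F_j(p)=-12\big(h_j\langle w_j(p),t\rangle+h_{j+1}\langle w_{j+1}(p),1-t\rangle\big).\tag{4}$$
It says that the $w_i(p)$ satisfy (2). Thus every solution of (3) yields the unique solution of (1). Newton's method for (4) is
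$$p^+=p-V^{-1}(F(p)+d),\qquad V\in\partial_BF(p),\tag{5}$$
where $\partial_BF(p)$ is the set of limits of Jacobians of $F$ at points tending to $p$. We call $F$ *regular* at $p$ if every matrix in $\partial_BF(p)$ is nonsingular. We call (3) *well-posed* if it has a unique solution and all minimizing sequences converge to it.

In the cubic case $F$ is piecewise linear. Call an index $i$ *degenerate* for $p$ if $w_i(p)=0$. H.-D. Qi and L. Qi [10] proved regularity when no index is degenerate. Qi and Yang [11] extended this to one degenerate index. They also allowed several, provided these are separated by indices $i$ with $p_i,p_{i-1}<0$. In addition, they proved that $L$ is coercive if $d>0$ and
$$2d_{j-1}>d_j\ \ (2\le j\le n-1)\qquad\text{or}\qquad 2d_{j+1}>d_j\ \ (1\le j\le n-2).\tag{6}$$

For general polyhedral projection problems, Ding, Feng and Li [4] relate nonsingularity of a generalized Jacobian to rank conditions. When $\mathcal S$ is replaced by the Sobolev space $W^{2,2}$, the projection is simply the positive part, and Dontchev, Qi and Qi [5, 6] proved local quadratic convergence of Newton's method. These results do not cover finite degrees $k\ge4$, for which $K_k$ is not polyhedral and the projection does not act pointwise.

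In this paper we make the conditions of [11] exact and extend them to all degrees $k_i\ge3$. Theorem 3.3 characterizes the points at which $F$ is regular. Proposition 4.1 characterizes coerciveness by a recursion of length $n-1$.

For strictly convex data, Theorem 4.3 then shows that singularity at a solution is peculiar to cubic pieces. If all $k_i\ge4$, then $F$ is regular at every solution, and solvability, coerciveness and well-posedness are equivalent. The main step is Lemma 3.2: for $k\ge4$, the function $q_k$ is locally strongly convex wherever it is positive. Sec. 2 collects the properties of $\Pi_k$ that we need, Sec. 3 treats regularity, and Sec. 4 treats well-posedness.

## 2 Elementary results

We begin with a standard reformulation of regularity.

**Lemma 2.1** *Let $f$ be convex with Lipschitz gradient. Then $\nabla f$ is regular at $\bar p$ if and only if $f$ is strongly convex near $\bar p$.*

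**Proof.** Where they exist, the Hessians of $f$ are positive semidefinite and uniformly bounded. By compactness, regularity means that $\nabla^2f\succeq cI$ at all such points near $\bar p$, for some $c>0$. Since $\nabla f$ is Lipschitz, its almost everywhere derivative is its distributional derivative. The bound is therefore equivalent to convexity of $f-\frac c2\|\cdot\|^2$ near $\bar p$. □

For the rest of this section fix $k\ge3$, and write $r=k-2$, $K=K_k$, $\Pi=\Pi_k$. The projection commutes with the reflection $t\mapsto1-t$. Let $\kappa(x)\in\mathcal P_r$ represent evaluation at $x$, so that $\langle\kappa(x),v\rangle=v(x)$ and $\langle\kappa'(x),v\rangle=v'(x)$ for $v\in\mathcal P_r$.

The vectors $\kappa(x)$, $x\in[0,1]$, form a compact subset of the hyperplane $\langle\cdot,1\rangle=1$. The convex cone they generate is therefore closed, and it is the dual cone of $K$. Hence, for $\ell\in\mathcal P_1$, we have $w=\Pi\ell$ if and only if $w\in K$ and there is a finite representation
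$$w-\ell=\sum_j\mu_j\kappa(t_j),\qquad\mu_j\ge0,\quad t_j\in[0,1],\quad w(t_j)=0.\tag{7}$$
In particular, $\langle w-\ell,v\rangle\ge0$ for $v\in K$. Also $\langle w-\ell,v\rangle=0$ for every $v\in\mathcal P_r$ that vanishes at the zeros of $w$ in $[0,1]$, including $v=w$.

The *centroid* of $v\in K\setminus\{0\}$ is $\langle v,t\rangle/\langle v,1\rangle$.

**Lemma 2.2** *Let $\ell\in\mathcal P_1$ be nondecreasing and $w=\Pi\ell\ne0$. Then $w(1)>0$, and the centroid $c$ of $w$ is at least $1/2$.*

**Proof.** Let $\sigma\ge0$ be the slope of $\ell$. The function $\theta\mapsto\langle w-\ell,w(\theta\,\cdot)\rangle$ is nonnegative on $[0,1]$ and vanishes at $\theta=1$. Hence $\langle w-\ell,tw'\rangle\le0$. If $w(1)=0$, integration by parts gives instead
$$\langle w-\ell,tw'\rangle=-\tfrac12\|w\|^2+\langle\ell,w\rangle+\sigma\langle t,w\rangle=\tfrac12\|w\|^2+\sigma\langle t,w\rangle>0 .$$
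So $w(1)>0$.

If $\sigma=0$, then $w=\ell$ and $c=1/2$. Otherwise let $\hat w(t)=w(1-t)$. Then $\langle\ell,\hat w\rangle\le\langle w,\hat w\rangle\le\|w\|^2=\langle\ell,w\rangle$, which gives $\sigma(2c-1)\ge0$. □

Write $r=2m+\chi$ with $\chi\in\{0,1\}$. If $\chi=0$, take the Gauss rule on $[0,1]$ with $m+1$ nodes. If $\chi=1$, take the Radau rule with the node $0$ and $m+1$ interior nodes. Either rule has positive weights and is exact on $\mathcal P_{r+1}$.

Let $\xi\in(\frac12,1)$ be its largest node, so that $2\xi-1$ is the largest zero of the Jacobi polynomial $P_{m+1}^{(0,\chi)}$. Put $\rho(k)=\xi/(1-\xi)$. For example,
$$\rho(3)=2,\qquad\rho(4)=2+\sqrt3,\qquad\rho(5)=3+\sqrt6,\qquad\rho(6)=4+\sqrt{15}.$$
The next lemma restates a classical extremal result [15, §7.72]. Admissible slopes of convex polynomials are studied in [7].

**Lemma 2.3** *The zero set of $q_k$ is $D_k=\{(a,b):\rho(k)a+b\ge0,\ a+\rho(k)b\ge0\}$.*

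**Proof.** Let $\xi_j$ be the nodes other than $\xi$, with weights $\omega_j$. Exactness of the rule gives
$$\xi-t=\sum_j\omega_j(\xi-\xi_j)\kappa(\xi_j).\tag{8}$$
So every centroid is at most $\xi$, with equality for $w^*=t^\chi\prod_{\xi_j>0}(t-\xi_j)^2\in K$. By reflection the least centroid is $1-\xi$. Now $\Pi\ell=0$ means that $\langle\ell,v\rangle\le0$ on $K$. For affine $\ell$ this says $\ell(\xi)\le0$ and $\ell(1-\xi)\le0$. □

The cone $K_3$ is generated by $t$ and $1-t$. Outside $D_3$ we recover the formulas of [2, 11]:
$$\begin{array}{l|l|l}
\text{region}&\Pi_3\ell_{a,b}&q_3(a,b)\\\hline
a\le0,\ b\le0&\ell_{a,b}&a^2+ab+b^2\\
a\ge0,\ a+2b\le0&-(a/2+b)(1-t)&(a/2+b)^2\\
b\ge0,\ 2a+b\le0&-(a+b/2)\,t&(a+b/2)^2
\end{array}\tag{9}$$

The remaining two lemmas of this section are needed only for the convergence rate of (5). The first uses a zero-counting argument of the kind familiar from [8].

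**Lemma 2.4** *If $\ell\in\mathcal P_1$ and $w=\Pi\ell\ne0$, then every zero of $w$ in $[0,1]$ has multiplicity at most two.*

**Proof.** We may assume $\deg w\ge3$. Then $\ell$ changes sign at some $t_0\in(0,1)$, since otherwise $w$ would be $\ell$ or $0$. By reflection let $\ell$ be increasing, so that $w(1)>0$.

Let $N_1$ count the distinct zeros of $w$ in $[0,t_0)$, with weight one for a zero at $0$ and weight two for each other zero. Let $N_2$ count the distinct zeros of odd multiplicity of $w-\ell$ in $[t_0,1)$. Let $v$ be a polynomial of degree $N_1+N_2$ with exactly these zeros, chosen nonnegative on $[0,t_0)$. Since $w-\ell>0$ there, we have $v(w-\ell)\ge0$ on $[0,1]$ and $\langle w-\ell,v\rangle>0$.

At zeros of $w$ below $t_0$ we have $v=0$. At zeros above $t_0$ we have $w-\ell<0$, hence $v\le0$. If $w(t_0)=0$, then $t_0$ is a simple zero of $w-\ell$, so $v(t_0)=0$. If $v$ belonged to $\mathcal P_r$, (7) would give $\langle w-\ell,v\rangle\le0$. Therefore $N_1+N_2\ge r+1$.

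By Rolle's theorem, $w''$ has at least $N_1-2$ zeros in $[0,t_0)$, counted with multiplicity. As $w''=(w-\ell)''$, it also has at least $N_2-2$ sign changes in $(t_0,1)$. Suppose that $w$ has a zero $t^*\in[0,1)$ of multiplicity at least three. This multiplicity is even unless $t^*=0$.

If $t^*<t_0$, the first count increases by two. If $t^*\ge t_0$, then $t^*$ is a zero of $w''$ of even multiplicity, and so has not been counted. In both cases $w''$ has at least $r-1$ zeros. This is impossible because $0\ne w''\in\mathcal P_{r-2}$. □

A locally Lipschitz, directionally differentiable map $G$ is *strongly semismooth* at $\bar p$ if
$$G(p)-G(\bar p)-V(p-\bar p)=O(\|p-\bar p\|^2)\quad\text{uniformly for }V\in\operatorname{conv}\partial_BG(p).\tag{10}$$
Sums and compositions preserve this property. It holds for every continuous map that agrees, at each point near $\bar p$, with one of finitely many $C^2$ maps [16, Ch. 2].

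**Lemma 2.5** *The restriction of $\Pi$ to $\mathcal P_1$ is strongly semismooth everywhere. Hence so is $F$.*

**Proof.** At $\ell=0$ the left side of (10) vanishes by positive homogeneity. In the interior of $\{\ell:\Pi\ell=0\}$ there is nothing to prove. Two cases remain. Below, $\tilde\ell\in\mathcal P_1$ is close to $\ell$.

*Case 1: $\ell\ne0$ lies on the boundary of that set.* Up to reflection, $\ell=\sigma(t-\xi)$ with $\sigma>0$. Let the interior nodes $\xi_j$ vary to $\tilde\xi_j$, keep the node $0$ fixed if it is present, and set $\tilde w^*=t^\chi\prod_{\xi_j>0}(t-\tilde\xi_j)^2$. Consider the equation
$$\gamma\tilde w^*-\tilde\ell=\sum_j\mu_j\kappa(\tilde\xi_j)$$
in the $r+1$ unknowns $\gamma,\tilde\xi_j,\mu_j$. By (8), at $\tilde\ell=\ell$ it has a solution with $\gamma=0$, $\tilde\xi_j=\xi_j$ and all $\mu_j>0$.

Up to sign, the columns of the Jacobian there are $w^*$, all $\kappa(\xi_j)$, and $\mu_j\kappa'(\xi_j)$ for $\xi_j>0$. The last $r$ columns are independent by Hermite interpolation, and they are orthogonal to $w^*$. So the solution extends analytically in $\tilde\ell$. If $\gamma\ge0$, then $\Pi\tilde\ell=\gamma\tilde w^*$ by (7). If $\gamma<0$, the equation gives $\langle\tilde\ell,v\rangle\le0$ on $K$, so $\Pi\tilde\ell=0$.

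*Case 2: $w=\Pi\ell\ne0$.* By reflection assume $w(1)>0$. Let the $t_j$ in (7) be all the distinct zeros of $w$ in $[0,1]$. By Lemma 2.4, each is either a simple zero at $0$, or a double zero with $w''(t_j)>0$. Thus $\tilde w=\Pi\tilde\ell$ has at most one zero $\tilde t_j\in[0,1]$ near each $t_j$, and no other zeros in $[0,1]$. If $J$ indexes the zeros that are present, then
$$\tilde w-\tilde\ell=\sum_{j\in J}\tilde\mu_j\kappa(\tilde t_j),\qquad\tilde w(\tilde t_j)=0,\qquad\big[\ \tilde t_j=0\ \text{ or }\ \tilde w'(\tilde t_j)=0\ \big]\quad(j\in J).$$
The choices of $J$ and of the alternatives give finitely many square systems for $(\tilde w,\tilde t,\tilde\mu)$.

Consider a system that occurs for $\tilde\ell$ arbitrarily close to $\ell$. Since the $\kappa(t_j)$ are independent, the corresponding solutions tend to $(w,(t_j)_{j\in J},(\mu_j)_{j\in J})$. The second alternative can occur only at double zeros of $w$. A null vector $(\dot w,\dot t,\dot\mu)$ of the Jacobian at the limit therefore satisfies
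$$\dot w=\sum_{j\in J}\big(\dot\mu_j\kappa(t_j)+\mu_j\dot t_j\kappa'(t_j)\big),\qquad\dot w(t_j)=0,\qquad\big[\ \dot t_j=0\ \text{ or }\ \dot w'(t_j)=-w''(t_j)\dot t_j\ \big].$$
Hence $\|\dot w\|^2=-\sum\mu_jw''(t_j)\dot t_j^2\le0$. This gives $\dot w=0$, then $\dot t=0$, and then $\dot\mu=0$. By the implicit function theorem, $\Pi\tilde\ell$ is a selection from finitely many analytic maps. □

## 3 Regularity

The following terminology agrees with that of [11] for cubic splines.

**Definition 3.1** *Let $\bar p\in\mathbb R^{n-1}$. An index $i\in\{1,\dots,n\}$ is*

*(i) degenerate if $(\bar p_i,\bar p_{i-1})\in D_{k_i}$, and nondegenerate otherwise;*

*(ii) strongly nondegenerate if it is nondegenerate and either $k_i\ge4$ or $\bar p_i,\bar p_{i-1}<0$.*

No sign condition is imposed when $k_i\ge4$. This is justified by the next lemma, which by (9) is false for $k=3$. Its first step is the usual second-order estimate along feasible curves (cf. [1]). We then show that a few translations and dilations of $\Pi_k\ell$ rule out a singular Hessian, whatever the degree.

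**Lemma 3.2** *Let $k\ge4$. Then $q_k$ is strongly convex near every point outside $D_k$.*

**Proof.** It suffices to treat the function
$$Q(\ell)=\tfrac12\|\Pi\ell\|^2=\max_{v\in K}\big(\langle\ell,v\rangle-\tfrac12\|v\|^2\big),\qquad\ell\in\mathcal P_1,$$
near a point $\ell$ with $w=\Pi\ell\ne0$. By reflection and scaling, assume that $\ell$ is nondecreasing and $\langle w,1\rangle=1$. Put
$$c=\langle w,t\rangle,\qquad\alpha=w(1),\qquad M=\|w\|^2=\langle\ell,w\rangle=\ell(c).$$
By Lemma 2.2, $\alpha>0$ and $\frac12\le c<1$.

Suppose the assertion fails. By Lemma 2.1 there are $0\ne\eta\in\mathcal P_1$ and points $\ell_\nu\to\ell$ at which $Q$ has Hessians $H_\nu$ with $H_\nu(\eta,\eta)\to0$. Let $w_\nu=\Pi\ell_\nu$ and $\lambda_\nu=w_\nu-\ell_\nu$. Then $w_\nu\to w$, and we may assume $w_\nu(1)>0$ for all $\nu$.

*Step 1: test directions.* Call $\delta\in\mathcal P_{k-2}$ a *test direction* if for all large $\nu$ there is a curve
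$$v_\nu(\varepsilon)=w_\nu+\varepsilon\delta_\nu+\varepsilon^2\zeta_\nu+o(\varepsilon^2)\in K\qquad(\varepsilon\downarrow0)$$
such that $\delta_\nu\to\delta$, the $\zeta_\nu$ are bounded, and $\delta_\nu$ vanishes at the zeros of $w_\nu$ in $[0,1]$. By (7), $\langle\lambda_\nu,\delta_\nu\rangle=0$, and hence $\langle w-\ell,\delta\rangle=0$.

For $v\in K$ and $\beta\in\mathbb R$, the maximum formula for $Q$ gives
$$Q(\ell_\nu+\varepsilon\beta\eta)\ge Q(\ell_\nu)+\varepsilon\beta\langle\eta,v\rangle-\langle\lambda_\nu,v\rangle-\tfrac12\|v-w_\nu\|^2 .$$
Insert $v=v_\nu(\varepsilon)$ with $\nu$ fixed. The terms of order $0$ and $1$ in $\varepsilon$ agree on both sides, so
$$\tfrac12\beta^2H_\nu(\eta,\eta)\ge\beta\langle\eta,\delta_\nu\rangle-\langle\lambda_\nu,\zeta_\nu\rangle-\tfrac12\|\delta_\nu\|^2 .$$
Letting $\nu\to\infty$ shows that $\beta\langle\eta,\delta\rangle$ is bounded above independently of $\beta$. Thus $\langle\eta,\delta\rangle=0$.

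The curves $(1+\varepsilon)w_\nu$ show that $w$ is a test direction. Therefore $\eta$ is a nonzero multiple of $t-c$. Since $\ell-M$ is also a multiple of $t-c$, every test direction satisfies
$$\langle t-c,\delta\rangle=0,\qquad\langle w-M,\delta\rangle=0.\tag{11}$$

*Step 2: dilation.* Each $w_\nu$ is nonnegative on an interval $[0,1+\varepsilon_\nu]$ with $\varepsilon_\nu>0$. Moreover, $w_\nu'$ vanishes at all zeros of $w_\nu$ in $(0,1]$. The curves $w_\nu((1+\varepsilon)t)$ therefore make $tw'$ a test direction. After integration by parts, (11) becomes
$$(1-c)\alpha=c,\qquad\tfrac12\alpha^2-M\alpha+\tfrac12M=0.\tag{12}$$
Consequently
$$\alpha\ge1,\qquad c=\frac{\alpha}{\alpha+1},\qquad M=\frac{\alpha^2}{2\alpha-1}.$$
After passing to a subsequence, one of the following two cases holds.

*Case 1: $w_\nu(0)>0$ for all $\nu$.* The curves $w_\nu(t+\varepsilon)$ make $w'$ a test direction. The first equation in (11) reads $(1-c)\alpha+c\,w(0)=1$, so $w(0)=1/\alpha$. The second then reads
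$$0=\Big(\alpha-\frac1\alpha\Big)\Big(\frac{\alpha+1/\alpha}2-M\Big)=-\Big(\alpha-\frac1\alpha\Big)\frac{(\alpha-1)^2}{2\alpha(2\alpha-1)} .$$
Hence $\alpha=1$ and $\|w-1\|^2=M-1=0$. By (7), $\ell=w=1$. Near this point $Q=\frac12\|\cdot\|^2$, which contradicts $H_\nu(\eta,\eta)\to0$.

*Case 2: $w_\nu(0)=0$ for all $\nu$.* Write $w_\nu=tu_\nu$ and $w=tu$, so that $u_\nu\to u$. The curves $t\,u_\nu(t+\varepsilon)$ make $tu'=w'-u$ a test direction. By (12),
$$\langle t-c,w'\rangle=c-1,\qquad\langle w-M,w'\rangle=-M/2 .$$
Thus (11) gives
$$\int_0^1u\,dt=1+\frac2\alpha,\qquad\int_0^1tu^2\,dt=M\Big(\frac12+\frac2\alpha\Big)=2+\frac{(\alpha-2)^2}{2(2\alpha-1)}.\tag{13}$$
Since $\int tu^2>\int t^2u^2=M$, we obtain $\alpha<4$.

The functions $1$ and $t-\frac23$ are orthogonal for the weight $t$, with squared norms $\frac12$ and $\frac1{36}$. Bessel's inequality yields
$$\int_0^1tu^2\,dt\ge2+36\Big(c-\frac23\Big)^2=2+\frac{4(\alpha-2)^2}{(\alpha+1)^2}.$$
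If $\alpha\ne2$, comparison with (13) gives $\alpha^2-14\alpha+9\ge0$, which is false on $[1,4]$. So $\alpha=2$ and $c=\frac23$. By (13), $\int t(u-2)^2=2-4+2=0$, that is, $u=2$.

It follows that for large $\nu$ the only zero of $w_\nu$ in $[0,1]$ is $0$. Because $k\ge4$, the curves $w_\nu+\varepsilon t^2$ lie in $K$, and so $t^2$ is a test direction. But $\langle t-\frac23,t^2\rangle=\frac1{36}$, contrary to (11). □

We now describe the obstruction to regularity. Let $i<i'$ be successive degenerate indices of $\bar p$ with no strongly nondegenerate index between them. We then call $J=\{i,\dots,i'-1\}$ a *free block*, and the indices $l$ with $i<l<i'$ its *inner indices*. At an inner index, $k_l=3$ and exactly one of $\bar p_l,\bar p_{l-1}$ is negative. Define $z^J\in\mathbb R^{n-1}$ by
$$z^J_j=\begin{cases}2&\text{if }j\in J,\ \bar p_j\ge0,\\-1&\text{if }j\in J,\ \bar p_j<0,\\0&\text{if }j\notin J.\end{cases}$$
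Its entries on $J$ alternate between $2$ and $-1$.

**Theorem 3.3** *Let $k_1,\dots,k_n\ge3$ and $\bar p\in\mathbb R^{n-1}$. Then $F$ is regular at $\bar p$ if and only if a strongly nondegenerate index lies between any two degenerate indices, that is, if and only if $\bar p$ has no free block.*

**Proof.** For each $i$ we choose a positive semidefinite quadratic form $\varphi_i$ such that $q_{k_i}-\varphi_i$ is convex near $(\bar p_i,\bar p_{i-1})$.

- If $i$ is degenerate, take $\varphi_i=0$.
- If $i$ is strongly nondegenerate, take $\varphi_i$ positive definite. This is possible by Lemma 3.2 or by (9).
- Otherwise $k_i=3$ and exactly one entry of the pair is negative. If $\bar p_i\ge0$, then locally $q_3(a,b)=(a/2+b)^2+\frac34\min(a,0)^2$, and we take $\varphi_i=(a/2+b)^2$. If $\bar p_{i-1}\ge0$, take $\varphi_i=(a+b/2)^2$.

Put $\Phi(z)=\sum_ih_i\varphi_i(z_i,z_{i-1})$, where $z_0=z_n=0$. Then $12L-\Phi$ is convex near $\bar p$.

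Suppose $\Phi(z)=0$. At a nondegenerate index $i$, if one of $z_i,z_{i-1}$ vanishes then so does the other. At a strongly nondegenerate index both vanish. Zeros thus propagate from $z_0$, from $z_n$ and from every strongly nondegenerate index until a degenerate index is reached. So $z$ vanishes outside the free blocks. On a free block $J$, the equations $\varphi_l(z_l,z_{l-1})=0$ say precisely that $z$ is proportional to $z^J$. Hence
$$\{z:\Phi(z)=0\}=\operatorname{span}\{z^J:J\text{ a free block}\}.\tag{14}$$
If there is no free block, $\Phi$ is positive definite, and $F$ is regular at $\bar p$ by Lemma 2.1.

Conversely, let $J=\{i,\dots,i'-1\}$ be a free block, and put $p^\varepsilon=\bar p+\varepsilon(1,\dots,1)$ with $\varepsilon>0$ small. The vectors $(1,1)$, $(1,0)$ and $(0,1)$ are interior to every cone $D_k$. So the pairs of $p^\varepsilon$ at the indices $i$ and $i'$ lie in the interiors of $D_{k_i}$ and $D_{k_{i'}}$.

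At an inner index $l$, the pair remains outside $D_3$ and has one positive and one negative entry. Thus $q_3=\varphi_l$ near it. The remaining terms of the sum in (3) do not involve the variables in $J$. Therefore
$$L(p^\varepsilon+\theta z^J)=L(p^\varepsilon)+\theta\,d^Tz^J/12\qquad\text{for all small }|\theta|.\tag{15}$$
So $L$ is not strongly convex on any neighbourhood of $\bar p$, and $F$ is not regular there. □

For cubic splines, the sufficiency in Theorem 3.3 is essentially due to Qi and Yang. Their Proposition 3.4 also asks for strongly nondegenerate indices before the first and after the last degenerate one, while the summary closing their Section 3 omits this requirement. Theorem 3.3 adds the converse and the higher degrees. Without cubic pieces it takes a particularly simple form.

**Corollary 3.4** *Let all $k_i\ge4$. Then $F$ is regular at $p$ if and only if $F_j(p)<0$ for all $j$. In particular, if $d>0$, then $F$ is regular at every solution of (3).*

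**Proof.** Here every free block is a singleton $\{j\}$, with $j$ and $j+1$ both degenerate. By (4), $F_j(p)\le0$, with equality exactly in that case. □

## 4 Well-posedness

A finite convex function on $\mathbb R^{n-1}$ is coercive if and only if it tends to $+\infty$ along every ray from the origin. This is also equivalent to its set of minimizers being nonempty and bounded [13, §§8, 27]. In particular, (3) is well-posed exactly when it has a unique solution.

Write $\rho_i=\rho(k_i)$, and define $S_1,\dots,S_{n-1}$ by
$$S_j=d_j\quad(j\le2),\qquad S_j=d_j-\frac{\max\{0,\ d_{j-1}-\rho_{j-1}S_{j-2}\}}{\rho_j}\quad(j\ge3).$$
This recursion is a dual counterpart of the staircase tests for the existence of convex spline interpolants [3, 14].

**Proposition 4.1** *$L$ is coercive if and only if*
$$S_j>0,\qquad j=1,\dots,n-1.\tag{16}$$
*If all $k_i=k$, this means that*
$$\rho(k)\,(d_i+d_{i+2}+\dots+d_j)>d_{i+1}+d_{i+3}+\dots+d_{j-1}\tag{17}$$
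*whenever $1\le i\le j\le n-1$ and $j-i$ is even. For $i=j$ the right side is zero.*

**Proof.** Let $R=\{p:(p_i,p_{i-1})\in D_{k_i}\text{ for all }i\}$. By homogeneity and Lemma 2.3, $L$ is coercive if and only if $d^Tp>0$ for every nonzero $p\in R$.

*Necessity.* Let $e_j$ be the unit vectors. Put $z^j=e_j$ if $S_j=d_j$, and otherwise
$$z^j=e_j-\frac1{\rho_j}e_{j-1}+\frac{\rho_{j-1}}{\rho_j}z^{j-2}.$$
By induction, $z^j\in R$, its last nonzero entry is $z^j_j=1$, and $d^Tz^j=S_j$. So coerciveness implies (16).

*Sufficiency.* Assume (16), let $p\in R$, and put $T_j=\sum_{l\le j}d_lp_l$. We show by induction that $T_j\ge S_jp_j$ whenever $p_j\ge0$.

If $p_{j-1}\ge0$, then $T_{j-1}\ge0$, so $T_j\ge d_jp_j\ge S_jp_j$. If $p_{j-1}<0$, then $j\ge3$, because $(p_1,0)\in D_{k_1}$ forces $p_1\ge0$. Moreover, $p_{j-2}\ge\rho_{j-1}|p_{j-1}|$ and $p_j\ge\rho_j|p_{j-1}|$. Hence
$$T_j\ge d_jp_j-(d_{j-1}-\rho_{j-1}S_{j-2})\,|p_{j-1}|\ge S_jp_j .$$
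If $p\ne0$, its last nonzero entry $p_j$ is positive, since $(0,p_j)\in D_{k_{j+1}}$. Thus $d^Tp=T_j>0$.

For equal degrees, $S_j=\min\{d_j,\ d_j-d_{j-1}/\rho(k)+S_{j-2}\}$ when $j\ge3$. Unfolding this recursion gives (17). □

For cubic splines, $d=(12,36,12)$ satisfies (17) but neither condition in (6). The noncoercive example $d=(12,48,12)$ of [11] gives equality in (17).

**Proposition 4.2** *Let $d>0$ and let $\bar p$ solve (3). Every free block $J$ of $\bar p$ has at least two elements and satisfies $d^Tz^J=0$. The solutions of (3) are exactly the points*
$$p=\bar p+\sum_J\theta_Jz^J\qquad(\theta_J\in\mathbb R)$$
*such that every degenerate index of $\bar p$ is degenerate for $p$, and $p_j\ge0$ whenever $z^J_j=2$ for some $J$.*

**Proof.** A free block $\{j\}$ would give $d_j=-F_j(\bar p)=0$. The gradient of $q_{k_i}$ vanishes at a degenerate index. At an inner index $l$ of $J$ it is orthogonal to $(z^J_l,z^J_{l-1})$, by (9). Hence $d^Tz^J=-F(\bar p)^Tz^J=0$.

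If $p$ is a solution, then $L$ is constant on the segment from $\bar p$ to $p$. Since $12L-\Phi$ is convex near $\bar p$, this forces $\Phi(p-\bar p)=0$. By (14), $p$ has the displayed form.

By (4) and uniqueness in (1), a point of this form is a solution if and only if $w_i(p)=w_i(\bar p)$ for all $i$. At a degenerate index, this says that the index remains degenerate. At an inner index $l$ with $\bar p_l\ge0$, the negative number $p_l/2+p_{l-1}$ is unchanged. By (9), the projection is then unchanged exactly when $p_l\ge0$. The case $\bar p_{l-1}\ge0$ is symmetric. At every other index the pair $(p_i,p_{i-1})$ itself is unchanged. □

We call $d$ *resonant* if there are $1\le i<j\le n-1$ with $k_{i+1}=\dots=k_j=3$ such that
$$\sum_{l=i}^jz_ld_l=0\qquad\text{for }(z_i,z_{i+1},\dots)=(2,-1,2,\dots)\ \text{ or }\ (-1,2,-1,\dots).$$
The resonant vectors lie on at most $(n-1)(n-2)$ hyperplanes, which do not depend on the $h_i$.

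**Theorem 4.3** *Let the data be strictly convex.*

*(a) Suppose all $k_i\ge4$. Then the following are equivalent: (3) has a solution; (16) holds; $L$ is coercive; (3) is well-posed. When they hold, $F$ is regular at the solution.*

*(b) Suppose only that all $k_i\ge3$. If (16) holds and $d$ is not resonant, then (3) is well-posed and $F$ is regular at the solution.*

*(c) For any $k_i\ge3$, a solution $\bar p$ has no free block if and only if (3) is well-posed for all $d'$ in a neighbourhood of $d$, with the $h_i$ and $k_i$ fixed. In that case Newton's method (5), started sufficiently near $\bar p$, is well defined and converges quadratically to $\bar p$.*

**Proof.** If $F$ is regular at a solution, Lemma 2.1 shows that this solution is unique. Then (3) is well-posed and $L$ is coercive. Conversely, coerciveness gives a solution. So (a) follows from Corollary 3.4 and Proposition 4.1.

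In (b), a solution exists by Proposition 4.1. It has no free block by Proposition 4.2, so Theorem 3.3 applies.

For (c), suppose that $\bar p$ has no free block. Then $L$ is strongly convex on a closed ball about $\bar p$. For $d'$ near $d$, the perturbed objective attains its minimum over this ball at a unique interior point, which is then its unique global minimizer. Moreover, the inverses of all $V\in\partial_BF(p)$ are uniformly bounded for $p$ near $\bar p$. As in [12], Lemma 2.5 gives
$$p^+-\bar p=-V^{-1}\big(F(p)-F(\bar p)-V(p-\bar p)\big)=O(\|p-\bar p\|^2).$$

Suppose instead that $\bar p$ has a free block $J$. The point $p^\varepsilon$ in (15) solves the program with $d'=-F(p^\varepsilon)$, and $d'\to d$ as $\varepsilon\to0$. By (15), the objective of that program is affine along $z^J$ near the minimizer $p^\varepsilon$. It is therefore constant on a segment, and the program is not well-posed. □

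The link in (c) between regularity and stability under linear perturbations is an instance of tilt stability [9]. The next example shows that cubic pieces cannot be admitted in (a), and that the nonresonance assumption cannot simply be dropped in (b).

**Example 4.4** Let $n=5$, all $h_i=1$, all $k_i=3$, and $d=(12,24,\gamma,120)$ with $12\le\gamma\le24$. By (9), the point
$$\bar p=(0,\,-12,\,120-4\gamma,\,\gamma-60)$$
solves (4). Its degenerate indices are $1$ and $3$, and $\{1,2\}$ is its only free block. By Proposition 4.2 the solution set is
$$\{\bar p+\theta(2,-1,0,0):\ 0\le\theta\le48-2\gamma\}.$$
This set is bounded, so $L$ is coercive.

- For $12<\gamma<24$, the second condition in (6) holds, yet (3) is not well-posed.
- For $\gamma=24$, (3) is well-posed, although $F$ is not regular at the solution.
- For $\gamma=12$ we obtain the data of [11, Example 3.5]. A unique solution is reported there, but the solutions in fact form a segment.

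Raising the degrees enlarges the cones $K_{k_i}$ and so cannot decrease $L$. By Theorem 4.3(a), each of these problems becomes well-posed, with a regular solution, when quartic pieces are used.

We close with two remarks.

(i) The centroid of $t^{k-2}$ shows that $\rho(k)\ge k-1$. For given strictly convex data, (17) therefore holds for all large $k$. It identifies exactly the common degrees $k\ge4$ for which (3) is well-posed.

(ii) Let all $k_i\ge4$ and $d>0$. By Corollary 3.4, every matrix in (5) is positive definite whenever $|F_j(p)+d_j|<d_j$ for all $j$, so no regularization is needed in that region. The convergence statement of Theorem 4.3 is local, and we make no claim about the undamped method from arbitrary starting points.
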